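# Exact Lowering and Relative Completeness for a Temporal Logic of Distributed Components

Claude

*Autonomous unpublished manuscript*

Distributed middleware is assembled from layers, and each layer should be verifiable from the specifications of the layers beneath it. Griffin, Lesani, Shadab and Yin proposed the temporal logic TLC for this purpose and stated that its composition rule is sound for a restricted class of specifications. We show that this statement needs a stronger hypothesis, because a parent can call a substack at moments when a top-level client cannot. We identify the exact hypothesis, *open validity*, and turn the rule into an equivalence. For finitely many nodes and computable handlers, an assertion is valid for a stack if and only if it is derivable, in a revised logic TLC⁺, from lowered, openly valid specifications of the substacks. Every assertion can be lowered. When the goal concerns only the top component and its interfaces, one interface invariant per substack suffices, for safety and liveness alike. Completeness is relative to first-order arithmetic and to the well-foundedness of decidable relations. The language of TLC⁺ adds a history that records the nesting of calls and a bound on message duplication. If either is removed, interface specifications no longer suffice.

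## 1 INTRODUCTION

A consensus service rests on broadcast, broadcast rests on reliable links, and reliable links rest on a network that loses and duplicates messages. A correctness proof should follow the same division, so that it survives the replacement of a layer. Several frameworks support such proofs [Sergey et al. 2018; Wilcox et al. 2015; Zhao et al. 2024].

TLC [Griffin et al. 2020] does so with a temporal program logic. The specification of a substack is *lowered* to its place under a parent and is then assumed in the proof of the parent. The central statement about TLC is its Corollary 1: for $\mathcal S=\mathsf{stack}(c,\overline{\mathcal S_i})$,

$$\overline{\vDash_{\mathcal S_i}\mathcal I_i}\quad\text{and}\quad\overline{\mathsf{lower}(i,\mathcal I_i)}\vdash_c\mathcal A\qquad\text{imply}\qquad\vDash_{\mathcal S}\mathcal A .$$

Here the $\mathcal I_i$ are invariants with restricted atoms and without the next and self operators.

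Three questions arise. Which specifications remain true under every parent? Does every true property have a compositional proof? What must an interface specification be able to say for such a proof to exist?

This paper answers these questions for the operational semantics of TLC, with finitely many nodes and computable handlers. The displayed implication turns out to be false, even in the restricted language. We define an *open* semantics, in which the client may do whatever a parent can do, and write $\vDash^\circ$ for validity in it. For our logic TLC⁺ and every assertion $\mathcal A$, we prove

$$\vDash^\circ_{\mathcal S}\mathcal A\qquad\text{iff}\qquad\text{there are }\overline{\mathcal I_i}\text{ with }\overline{\vDash^\circ_{\mathcal S_i}\mathcal I_i}\text{ and }\overline{\mathsf{lower}(i,\mathcal I_i)}\vdash_c\mathcal A .$$

The same equivalence holds for the original validity $\vDash_{\mathcal S}\mathcal A$ once a fixed assumption about the client is added to the derivation. Derivations may use true first-order facts about data and induction over decidable well-founded relations.

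In summary, the contributions are as follows.

1. A counterexample to the lowering theorem of TLC (§ 2).
2. A lowering transformation for all assertions, with a proof that open validity is necessary and sufficient for a lowered assertion to hold under every parent (§§ 3–5).
3. A sound and relatively complete composition rule. Goals that do not inspect the inside of substacks need only one interface invariant per substack, independent of the parent and the goal (§§ 6–7).
4. A proof that both of our additions to the assertion language are needed (§ 8).

The proofs are in the appendix. Numbered items of TLC refer to its arXiv version.

## 2 OVERVIEW

**Components and Stacks.** We use the programming model of TLC. A component $c$ has an initial state at each node and three handlers, for requests, indications and periodic events. A handler returns a new state, a list $ors$ of requests to subcomponents, and a list $ois$ of indications to the parent. A stack is either $\mathsf{link}$ or $\mathsf{stack}(c,\overline{\mathcal S_i})$ with zero or more substacks. The root has location $[\,]$, and the $i$-th child of $d$ has location $i::d$.

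Issued events are executed depth first. A round has three phases:

1. The client makes requests, and nodes may crash.
2. The messages in transit are delivered.
3. The periodic handlers run at each live node in turn.

Links may duplicate a message finitely often, and may lose it before round $r_{GST}$.

**Conventions.** Throughout, the node set $N$ is finite, data are coded as natural numbers, types are decidable sets, and handlers are total computable functions. We fix the details that TLC elides as follows. Lists of events are processed in order, requests first. A send adds at least one copy of its message and changes no component state. A crash leaves the message pool unchanged. Periodic events carry the user event $\mathsf{per}$, and undefined fields are blank. Rounds start at 0, and traces are infinite.

**A Failure of Lowering.** The proof of the lowering theorem of TLC relies on the claim that a substack has no more traces under a parent than on its own (its Lemma 1). However, a parent can answer an indication with an immediate request, whereas the client must wait for the next round. Write $\Diamond^-$ for "now or at some earlier time".

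PROPOSITION 1. *Theorem 1 and Corollary 1 of Griffin et al. [2020] are false as stated.*

*Proof.* Take two nodes. Let $\mathcal S_0$ be a component over a link that issues the indication $\mathsf{tick}$ at each periodic event and otherwise does nothing. Consider the following invariant of the restricted language:

$$\Box\,\forall n,n'.\ \big(n'\in\mathsf{Correct}\wedge(n\bullet\top\downarrow\mathsf{ping})\wedge\Diamond^-(n\bullet\top\uparrow\mathsf{tick})\big)\to\Diamond^-(n'\bullet\top\uparrow\mathsf{tick}).$$

It is valid for $\mathcal S_0$. A client request that follows a tick follows a whole periodic phase, in which every correct node ticked.

Now place $\mathcal S_0$ under a parent that answers $\mathsf{tick}$ with the request $\mathsf{ping}$. In a run without crashes, the first node executes $\mathsf{ping}$ before the second node has ticked. The lowered invariant therefore fails. It is derivable from itself, so the corollary fails too. ∎

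Two inference rules also cannot be kept.

- Rule SInv fails for $\Box\neg\hat\Diamond\neg\mathsf{self}$. This is true on the self subtrace, but its restriction is false, because restriction does not guard $\hat\Diamond$.
- Rule GST promises delivery in the round of sending. A message sent during the delivery phase arrives one round later.

We therefore prove soundness afresh.

**From Soundness to Completeness.** Completeness requires a converse to projection. A run of the parent that satisfies the specifications of its substacks must extend to a run of the whole stack.

There are two obstacles. First, a parent can detect whether an indication arrives before or after one of its requests returns, and a flat trace does not record this. Second, the hidden runs behind an interface trace branch infinitely, because duplication is unbounded. Each prefix of an interface trace may then be realizable although the whole trace is not.

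We remove the first obstacle by recording the nesting of events. We remove the second by naming a bound $\beta(t)$ on duplication in round $t$. Every run has such a bound, so no run is excluded.

## 3 ASSERTION LANGUAGE

**Events.** Add a vertex, the *client*, above the root of the tree of locations. A location names both a vertex and the edge to its parent. An *event* consists of:

- an edge $d$;
- an orientation, which is request $\downarrow$, indication $\uparrow$ or periodic $\circlearrowright$;
- a user event;
- an *annotation* $(s,s',ors,ois)$, which may be blank.

An event crosses its edge from its *caller* to its *callee*. Indications go up, and the other events go down.

An *item* is a nonempty finite ordered forest of events with a header $(n,t,p)$ that gives its node, round and phase. A *burst* is an item in which the caller of each non-root is the callee of its parent, and all roots have the same caller, the *owner*. A *client burst* is owned by the client. A *delivery* is a burst whose only root is an indication. A *failure* is an item with the single special event $\mathsf{fail}$, which has location $[\,]$, is blank, and crosses no edge.

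We write an item as its header followed by a bracket word. An event is written as an opening bracket, the words of its children, and a closing bracket. A burst is thus a closed walk from its owner: an opening bracket moves from caller to callee, and a closing bracket moves back. A *stream* is an infinite sequence of items whose rounds are nondecreasing and unbounded.

DEFINITION 1 (TRACE). *A trace is a stream in which every round $t=0,1,\dots$ consists of three phases, in this order.*

1. *Failures, and client bursts whose roots are requests.*
2. *Deliveries, and client bursts whose roots are requests.*
3. *One client burst for each node that has not failed, in node order. There is at least one, and each has exactly one periodic root.*

*Moreover, no node has an item after its failure, each periodic non-root has a periodic parent, and events whose callee is the client are blank.*

**Assertions.** The positions of a stream are its opening brackets. The *history* at a position is the prefix that ends with that bracket. Assertions are given by

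$$\mathcal A::=p(u_1,\dots,u_m)\mid\neg\mathcal A\mid\mathcal A\wedge\mathcal A\mid\forall x.\,\mathcal A\mid\hat\Box\mathcal A\mid\hat\boxminus\mathcal A .$$

The two temporal operators range over the strictly later and the strictly earlier positions. Their duals are $\hat\Diamond$ and $\hat\Diamond^-$, and operators without a hat include the present.

There are symbols for all total computable functions and decidable relations. Terms may also use rigid variables, a rigid function symbol $\beta$, and a flexible variable $\mathbf h$ for the history. We count $r_{GST}$ and $\mathsf{Correct}$ among the rigid variables. A valuation $\nu$ interprets the rigid variables and $\beta$. We write $\tau,j,\nu\vDash\mathcal A$ for truth at position $j$, and omit $j$ when it is 0.

The position $\mathbf k$, the round $\mathbf t$, and the TLC variables $\mathbf n,\mathbf r,\mathbf d,\mathbf o,\mathbf e,\mathbf s,\mathbf s',\mathbf{ors},\mathbf{ois}$ are computable functions of $\mathbf h$. As in TLC, $\mathbf r$ is $\mathbf t$ in phases 1 and 2, and $\mathbf t+1$ in phase 3. We keep the following TLC abbreviations:

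- $\mathcal A\Rightarrow\mathcal B$ for $\Box(\mathcal A\to\mathcal B)$;
- $n\bullet\mathcal A$ for $\mathbf n=n\wedge\mathcal A$;
- $\top\,o\,e$ for $\mathbf d=[\,]\wedge\mathbf o=o\wedge\mathbf e=e$.

**Views.** A *view* $v$ is a partial computable map on events with decidable domain. It acts on words by deleting both brackets of each event outside its domain, relabeling the other events, and dropping empty items. A location is *under* $i$ if its last entry is $i$. We use the following views.

- $\mathsf{self}$ keeps the events with callee $[\,]$.
- $\mathsf{top}$ keeps the events at $[\,]$ and blanks their annotations.
- $\mathsf{loc}$ keeps the events at $[\,]$ and at each $[i]$. It blanks those whose callee is not $[\,]$.
- $\mathsf{sub}_i$ keeps the failures and the events under $i$. It removes the final $i$ from locations, and blanks the events whose callee was $[\,]$.

Let $\mathsf{in}_v$ say that the current event is kept, and let $\mathbf k_v$ count the earlier kept events. As an assertion, $\mathsf{self}$ means $\mathsf{in}_{\mathsf{self}}$. Define $\mathcal A^v$ by replacing $\mathbf h$ with $v(\mathbf h)$ in atoms, commuting with $\neg,\wedge,\forall$, and putting

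$$(\hat\Box\mathcal B)^v=\hat\Box(\mathsf{in}_v\to\mathcal B^v),\qquad(\hat\boxminus\mathcal B)^v=\hat\boxminus(\mathsf{in}_v\to\mathcal B^v).$$

For fresh $x$, let

$$\langle v\rangle\mathcal A\ \triangleq\ \exists x.\ x=\mathbf k_v\wedge\Diamond(\mathsf{in}_v\wedge\mathbf k_v=x\wedge\mathcal A^v).$$

LEMMA 1. *Suppose that $v$ keeps infinitely many events of a stream $\tau$, of which $j'$ precede position $j$. Then $\tau,j,\nu\vDash\langle v\rangle\mathcal A$ iff $v(\tau),j',\nu\vDash\mathcal A$.*

The self operator of TLC is therefore $\langle\mathsf{self}\rangle$. The next operator is $\bigcirc\mathcal A\triangleq\exists x.\,x=\mathbf k\wedge\hat\Diamond(\mathbf k=x+1\wedge\mathcal A)$. So every TLC assertion is an assertion in our sense.

An assertion is *local* if its truth on a trace $\tau$ depends only on $\mathsf{loc}(\tau)$ and $\nu$. It is an *interface assertion* if its truth depends only on $\mathsf{top}(\tau)$ and $\nu$. Interface assertions are local. They include every $\langle\mathsf{top}\rangle\mathcal A$ and the link specifications in Fig. 3 of TLC.

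## 4 DISTRIBUTED STACK SEMANTICS

We describe the runs of a stack by conditions on each location. A component $c$ at $d$ requires the following.

- **(C1)** The vertex $d$ owns no burst, and the events on its edges are well typed.
- **(C2)** Among the events with callee $d$, the first has as $s$ the tuple of initial states. Each later one has as $s$ the $s'$ of the one before. At node $n$, the triple $(s'(n),ors,ois)$ is the result of the appropriate handler on $s(n)$ and the event. At the other nodes, $s'$ agrees with $s$.
- **(C3)** The children of an event with callee $d$ are, in order: a request $e$ at $i::d$ for each $(i,e)$ in $ors$; an indication $e$ at $d$ for each $e$ in $ois$; and, if the event is periodic, a periodic event at $i::d$ for each subcomponent $i$.

The *window* of round $t$ consists of phases 2 and 3 of round $t-1$, if there is such a round, and phase 1 of round $t$. A link at $d$ requires the following.

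- **(L1)** The events on edge $d$ are well typed. Those with callee $d$ are blank and have no children.
- **(L2)** On edge $d$, let $a$ count the requests $\mathsf{send}(n',m)$ at $n$ in the window of $t$. Let $z$ count the indications $\mathsf{deliver}(n,m)$ at $n'$ in round $t$. Then $z\le(\beta(t)+1)\,a$. If $t\ge r_{GST}$ and $n'$ is live after phase 1 of round $t$, then also $z\ge a$.

DEFINITION 2 (OPEN AND CLOSED VALIDITY). *$\mathsf{Open}_\nu(\mathcal S)$ is the set of traces that use only locations of $\mathcal S$ and meet the conditions of each location. An open model of $\mathcal S$ is a pair $(\tau,\nu)$ such that $\tau\in\mathsf{Open}_\nu(\mathcal S)$ and $\nu(\mathsf{Correct})$ is the set of nodes that never fail. It is closed if it satisfies*

$$\mathsf{Client}\ \triangleq\ (\mathbf d=[\,]\wedge\mathbf o=\downarrow)\Rightarrow\text{the current event is the first of a phase 1 burst}.$$

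*We write $\vDash^\circ_{\mathcal S}\mathcal A$ if all open models satisfy $\mathcal A$, and $\vDash_{\mathcal S}\mathcal A$ if all closed models do.*

Every phase 1 burst begins at $[\,]$, so $\mathsf{Client}$ is an interface assertion. Closed validity is the validity of TLC.

PROPOSITION 2. *The sequences of values of the TLC variables along closed models of $\mathcal S$ are exactly those along the traces of $\mathcal S$ in the operational semantics of TLC, with the same $r_{GST}$.*

A proof about $c$ should assume nothing about the inside of its substacks. A *$c$-trace* is a trace that satisfies (C1)–(C3) for $c$ at $[\,]$, and whose other locations lie under subcomponents of $c$. A *$c$-model* is a $c$-trace with a valuation that gives $\mathsf{Correct}$ its intended value. For uniformity, a $\mathsf{link}$-model is an open model of $\mathsf{link}$.

LEMMA 2 (LOCALITY). *If $\tau$ is a $c$-trace and $i$ is a subcomponent of $c$, then $\mathsf{sub}_i(\tau)$ is a trace. Further, $\tau\in\mathsf{Open}_\nu(\mathsf{stack}(c,\overline{\mathcal S_i}))$ iff $\tau$ is a $c$-trace and $\mathsf{sub}_i(\tau)\in\mathsf{Open}_\nu(\mathcal S_i)$ for all $i$.*

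## 5 SPECIFICATION LOWERING

DEFINITION 3 (LOWERING). $\mathsf{lower}(i,\mathcal A)\triangleq\langle\mathsf{sub}_i\rangle\mathcal A$.

This definition applies to every assertion. After lowering, $\bigcirc$ refers to the next event of the substack, and the self operator refers to the top component of the substack.

**A Universal Parent.** The open client has no power that a real parent lacks. To show this, let $\mathcal T$ be a stack whose only component issues $\mathsf{tick}$ at each periodic event. Define

$$U[\mathcal S]=\mathsf{stack}(U,\mathcal S,\mathsf{link},\mathcal T).$$

The state of $U$ is a list of batches, each of which is a list of requests for $\mathcal S$. To *pop* is to remove the first batch, if there is one, and issue its requests. The periodic and indication handlers of $U$ pop. There are three requests:

- $\mathsf{load}(q)$ replaces the state by $q$;
- $\mathsf{go}$ pops;
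- $\mathsf{poke}$ sends a fixed message over the link to the current node.

The component $U$ depends only on the interface types of $\mathcal S$.

THEOREM 1 (EXACT LOWERING). *For every stack $\mathcal S$ and assertion $\mathcal A$, the following are equivalent.*

1. $\vDash^\circ_{\mathcal S}\mathcal A$.
2. *$\vDash^\circ_{\mathcal S'}\mathsf{lower}(i,\mathcal A)$ whenever $\mathcal S$ is the $i$-th substack of a stack $\mathcal S'$.*
3. $\vDash_{U[\mathcal S]}\mathsf{lower}(0,\mathcal A)$.

Statement 2 allows lowering to be repeated through any number of layers. Statement 3 concerns the original semantics, and shows that the hypothesis of open validity cannot be weakened.

## 6 TLC⁺ INFERENCE RULES

**General Rules.** The *theorems* are the closure of the following axioms under modus ponens and under prefixing with $\forall x$, $\hat\Box$ or $\hat\boxminus$.

- **Taut.** Instances of propositional temporal formulas that hold at all positions of all infinite sequences.
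- **FO.** The usual axioms for quantifiers and equality. Terms that contain $\mathbf h$ may be substituted only into non-temporal assertions.
- **Barcan.** $(\forall x.\hat\Box\mathcal B)\to\hat\Box\forall x.\mathcal B$, and likewise for $\hat\boxminus$.
- **Rigid.** $\mathcal B\to\hat\Box\mathcal B\wedge\hat\boxminus\mathcal B$, for non-temporal $\mathcal B$ without $\mathbf h$.
- **Clock.** $\mathbf k=x\to\big(\hat\Diamond(\mathbf k=y)\leftrightarrow y>x\big)\wedge\big(\hat\Diamond^-(\mathbf k=y)\leftrightarrow y<x\big)$.
- **Data.** Non-temporal assertions without $\beta$ that are true for all values of $\mathbf h$ and the variables.
- **WF.** $\big(\forall x.\,(\forall y\prec x.\,\mathcal B(y))\to\mathcal B(x)\big)\to\forall x.\,\mathcal B(x)$, for any decidable well-founded relation $\prec$.

Completeness is relative to the side conditions of Data and WF, neither of which is temporal.

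**Component Rules.** Let $\mathsf{done}(\mathbf h)$ be the list of items from rounds before $\mathbf t$, and let $\sqsubseteq$ be the prefix order. The assertion $\mathsf{Ax}_c$ is the conjunction of the following, with $x$, $l$ and $n$ universally quantified.

- **Hist.** $\Box(\mathbf h\text{ is a history})\wedge(\mathbf h=x\Rightarrow\hat\Box\,x\sqsubseteq\mathbf h)$.
- **Round.** $\Diamond(\mathbf t>x)$.
- **Shape.** $\Box\,\mathsf{shape}_c(\mathsf{done}(\mathbf h),\mathbf t)$.
- **Corr.** $\mathsf{Correct}\subseteq N\wedge\big(n\in N\to(n\in\mathsf{Correct}\leftrightarrow\Box\neg(n\bullet\mathsf{fail}))\big)$.
- **Init.** $\langle\mathsf{self}\rangle(\mathbf s=\mathsf{init}_c)$.
- **PostPre.** $\langle\mathsf{self}\rangle(\mathbf s'=x\Rightarrow\bigcirc\,\mathbf s=x)$.
- **Handle.** $\mathsf{self}\Rightarrow(\mathbf s',\mathbf{ors},\mathbf{ois})=\mathsf{step}_c(\mathbf n,\mathbf s,\mathbf d,\mathbf o,\mathbf e)$.
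- **Calls.** $\mathsf{self}\wedge\mathbf k=x\wedge\mathsf{issued}_c(\mathbf o,\mathbf{ors},\mathbf{ois})=l\Rightarrow\hat\Box\big(\mathsf{returned}(\mathbf h,x)\to\mathsf{children}(\mathbf h,x)=l\big)$.

The decidable predicate $\mathsf{shape}_c(w,t)$ says that $w$ consists of $t$ rounds that obey Definition 1, condition (C1) at $[\,]$, and the restriction on the locations of a $c$-trace. It does not depend on the handlers. The function $\mathsf{step}_c$ applies a handler as in (C2), and $\mathsf{issued}_c$ is the list prescribed by (C3). The predicate $\mathsf{returned}(\mathbf h,x)$ says that event $x$ is closed in $\mathbf h$. The function $\mathsf{children}(\mathbf h,x)$ lists the children of that event without their annotations.

Init and PostPre come from TLC, and Handle combines its rules IR, II, Pe and SEq for self events. Calls takes the place of its rules on issued and executed events.

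Let $\mathsf{open}_{\mathcal S}(w,t)$ say that $w$ consists of $t$ rounds that obey the conditions defining $\mathsf{Open}_\nu(\mathcal S)$. This is decidable from $w$, $t$, $r_{GST}$ and $\beta(0),\dots,\beta(t-1)$, so it is a non-temporal assertion. Put

$$\mathsf{Full}(\mathcal S)\triangleq\Box\,\mathsf{open}_{\mathcal S}(\mathsf{done}(\mathbf h),\mathbf t).$$

The assertion $\mathsf{Ax}_{\mathsf{link}}$ is the conjunction of Hist, Round, Corr and $\mathsf{Full}(\mathsf{link})$.

For finite $\Gamma$, and $c$ a component or $\mathsf{link}$, the judgement $\Gamma\vdash_c\mathcal A$ means that $(\mathbf k=0\wedge\mathsf{Ax}_c\wedge\bigwedge\Gamma)\to\mathcal A$ is a theorem.

## 7 SOUNDNESS AND COMPLETENESS OF TLC⁺

We begin with a single component.

THEOREM 2. *$\Gamma\vdash_c\mathcal A$ iff every $c$-model that satisfies $\Gamma$ satisfies $\mathcal A$.*

Two lemmas lead from components to stacks. The first says that the view $\mathsf{top}$ records everything that a parent and its other substacks can depend on.

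LEMMA 3 (REPLACEMENT). *Let $\tau$ be a $c$-trace and $\rho$ a trace with $\mathsf{top}(\rho)=\mathsf{top}(\mathsf{sub}_i(\tau))$. There is a $c$-trace $\tau'$ such that $\mathsf{sub}_i(\tau')=\rho$, $\mathsf{loc}(\tau')=\mathsf{loc}(\tau)$, and $\mathsf{sub}_j(\tau')=\mathsf{sub}_j(\tau)$ for all $j\ne i$.*

The second says that one invariant with a non-temporal body defines the infinite interface behaviors of a stack. Put

$$\mathsf{Spec}(\mathcal S)\ \triangleq\ \Box\,\exists w.\ \mathsf{open}_{\mathcal S}(w,\mathbf t)\wedge\mathsf{top}(w)=\mathsf{top}(\mathsf{done}(\mathbf h)).$$

LEMMA 4 (CANONICAL INVARIANT). *For every trace $\rho$, we have $\rho,\nu\vDash\mathsf{Spec}(\mathcal S)$ iff $\mathsf{top}(\rho)=\mathsf{top}(\rho')$ for some $\rho'\in\mathsf{Open}_\nu(\mathcal S)$. In particular, $\mathsf{Spec}(\mathcal S)$ is an interface assertion that is openly valid for $\mathcal S$.*

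We can now state the main result.

THEOREM 3 (COMPOSITION SOUNDNESS AND COMPLETENESS). *Let $\mathcal S=\mathsf{stack}(c,\overline{\mathcal S_i})$, and let $\mathcal A$ be any assertion.*

1. *$\vDash^\circ_{\mathcal S}\mathcal A$ iff there are $\overline{\mathcal I_i}$ with $\overline{\vDash^\circ_{\mathcal S_i}\mathcal I_i}$ and $\overline{\mathsf{lower}(i,\mathcal I_i)}\vdash_c\mathcal A$.*
2. *$\vDash_{\mathcal S}\mathcal A$ iff there are $\overline{\mathcal I_i}$ with $\overline{\vDash^\circ_{\mathcal S_i}\mathcal I_i}$ and $\mathsf{Client},\overline{\mathsf{lower}(i,\mathcal I_i)}\vdash_c\mathcal A$.*
3. *If $\mathcal A$ is local, then in both statements $\mathcal I_i$ can be taken to be the interface invariant $\mathsf{Spec}(\mathcal S_i)$.*

The hypotheses on the substacks can themselves be proved in the logic. Define *modular provability* $\mathcal S\Vdash\mathcal A$ by two clauses.

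- $\mathsf{link}\Vdash\mathcal A$ if $\vdash_{\mathsf{link}}\mathcal A$.
- $\mathsf{stack}(c,\overline{\mathcal S_i})\Vdash\mathcal A$ if there are interface assertions $\overline{\mathcal I_i}$ with $\overline{\mathcal S_i\Vdash\mathcal I_i}$ and $\overline{\mathsf{lower}(i,\mathcal I_i)}\vdash_c\mathcal A$.

COROLLARY 1. *For every stack $\mathcal S$ and local assertion $\mathcal A$, we have $\vDash^\circ_{\mathcal S}\mathcal A$ iff $\mathcal S\Vdash\mathcal A$, and $\vDash_{\mathcal S}\mathcal A$ iff $\mathcal S\Vdash\mathsf{Client}\to\mathcal A$.*

As usual in relative completeness, $\mathsf{Spec}(\mathcal S)$ is built from the implementation and serves to show that a suitable specification exists. A hand proof would normally choose a weaker one.

## 8 NECESSITY OF THE EXTENSIONS

The next definition does not refer to any proof system.

DEFINITION 4. *A class $\mathcal L$ of assertions suffices if the following holds. Whenever $\vDash_{\mathsf{stack}(c,\mathcal S)}\mathcal A$ for an interface assertion $\mathcal A$ of TLC, there is an interface assertion $\mathcal I\in\mathcal L$ such that:*

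- *$\vDash^\circ_{\mathcal S}\mathcal I$;*
- *for every $\mathcal S'$ with the same interface types, $\vDash^\circ_{\mathcal S'}\mathcal I$ implies $\vDash_{\mathsf{stack}(c,\mathcal S')}\mathcal A$.*

Consider a method that uses a substack only through the open validity of an interface specification in $\mathcal L$. If the method is sound and complete, then $\mathcal L$ suffices. By Theorem 3, our language suffices.

Call an assertion *flat* if its truth depends only on $\nu$ and on the sequence of values of the nine TLC variables. Flat assertions include those of TLC, even when extended with until, since, counters and $\beta$.

THEOREM 4. *The following hold already for a single node.*

1. *The flat assertions do not suffice.*
2. *The assertions without $\beta$ do not suffice.*
3. *For the fixed TLC assertion $\mathcal A=\Diamond\Box\neg(\top\uparrow\mathsf{ok})$, the problem whether $\vDash_{\mathcal S}\mathcal A$ is $\Pi^1_1$-hard.*

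Part 2 holds although specifications may use the whole history, all of first-order arithmetic, and any nesting of temporal operators. Part 3 excludes a sound and complete finitary system whose axioms and rules are arithmetically definable. Some side condition beyond Data, such as that of WF, is therefore unavoidable.

## 9 RELATED WORK

TLC [Griffin et al. 2020] supplies the programming model, the closed semantics, the idea of lowering and several of our axioms. It states soundness only, and lowers a sublanguage. We correct the hypothesis, lower all assertions and prove the converse. We have not compared its conference version with the arXiv version, nor rechecked its case studies. Verdi [Wilcox et al. 2015], Disel [Sergey et al. 2018] and Bythos [Zhao et al. 2024] provide mechanized forms of protocol composition. We know of no corresponding completeness theorem for them. Our proofs are not mechanized.

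Bombardelli and Tonetta [2023] rewrite local temporal properties, including next and past operators, into properties of an asynchronous composition. Lemma 1 is a relativization of the same kind, with a counter in place of until. The additional content of Theorem 1 is the exact description of the traces that a substack has under a parent. Bracketed interactions, and contexts that replay them, are familiar from trace semantics [Jeffrey and Rathke 2005].

Relative completeness goes back to Cook [1978]. Nguyen et al. [1986] give a complete compositional temporal proof system for process networks, and Jonsson [1994] develops compositional verification of safety and liveness for distributed systems. Brock and Ackerman [1981] and Widom et al. [1992] show that traces with too little ordering information defeat compositionality or completeness. Theorem 4(1) is an analogue for nested calls. These works concern networks of communicating processes, whereas TLC combines reentrant calls with partially synchronous rounds.

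The symbol $\beta$ is a prophecy variable, and Lemma 4 follows the use of König's lemma under finite invisible nondeterminism by Abadi and Lamport [1991]. The connection between countable nondeterminism and $\Pi^1_1$ is classical [Apt and Plotkin 1986; Harel 1986]. Theorem 4(2) uses it to rule out every interface specification without $\beta$, including those tailored to one parent and one goal.

The completeness of our general rules (Lemma 5) is classical in substance. It combines a translation to explicit time, as studied by Abadi [1989] and written here with the @ operator of hybrid logic, with induction over recursive well-founded relations in the manner of Kreisel et al. [1960].

## 10 CONCLUSION

A specification of a stack holds under every parent exactly when it is openly valid. With this hypothesis, the composition rule of TLC⁺ is sound for all assertions and complete relative to arithmetic and well-foundedness. Every valid local property has a proof that passes only interface invariants between layers. For this to hold, the specification language needs both the bracketed history and the duplication bound.

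# APPENDIX: PROOFS

## A.1 Semantics

**Proof of Lemma 1.** We show by induction on $\mathcal A$ that, at a kept position $j$ with $j'$ kept predecessors,

$$\tau,j,\nu\vDash\mathcal A^v\quad\text{iff}\quad v(\tau),j',\nu\vDash\mathcal A.$$

For atoms, $v$ maps the history of $\tau$ at $j$ to the history of $v(\tau)$ at $j'$. Connectives and quantifiers are immediate. The guarded temporal operators range over the kept positions after or before $j$, which correspond to the positions of $v(\tau)$ after or before $j'$.

At an arbitrary position $j$, the assertion $\langle v\rangle\mathcal A$ evaluates $\mathcal A^v$ at the first kept position at or after $j$. That position has $j'$ kept predecessors. ∎

**Proof of Proposition 2.** In Fig. 14 of TLC, a derivation of $\to_{req}$, $\to_{ind}$ or $\to_{per}$ is a finite tree with one rule instance per event. Its label lists these events in preorder.

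Rules Req, Ind and Per update the state before they process the issued events. Together with the initial world, they therefore state exactly (C2) and (C3). Rules Req′, Per′ and Ind′ state that an event whose callee is a link or the client has no children.

A round consists of Fail and Request steps, then the indications started by Msg, and then the periodic events started by Periodic. These are the three phases of a trace that satisfies $\mathsf{Client}$ and in which only links own deliveries.

It remains to compare the conditions on messages. Rule Msg empties the pool before it processes any delivery. Hence the pool found by Periodic in round $t$ consists of the copies of messages sent in the window of $t$. A message sent $a>0$ times may have any finite number of copies that is at least $a$. Copies for failed nodes are dropped, and other copies may be dropped if $t<r_{GST}$. The rest are delivered in any order.

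This is (L2) without its upper bound for $a>0$. Each round is finite, so every run meets that bound for some $\beta$. Thus the derivation trees of a run form a closed model, and the items of a closed model give the derivation trees of a run. ∎

**Cutting an Edge.** Fix $i$. Call a vertex *inside* if it is under $i$, and *outside* otherwise. The edge $[i]$ is the only edge between the two sides. The *restriction* of a burst to a side keeps the events with an endpoint on that side. We use the following fact.

> (∗) Let $x$ be a vertex. Restriction to the side of $x$ preserves the children of each event with callee $x$. If $x$ is the owner, it also preserves the roots.

Indeed, all these children and roots have caller $x$, so none is deleted.

**Proof of Lemma 2.** On bursts, $\mathsf{sub}_i$ is restriction to the inside, followed by a renaming that turns $[\,]$ into the client. The only vertex that meets both kept and deleted edges is $[\,]$. So a chain of deleted events between two kept events starts and ends there, and the condition on callers and callees is preserved.

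A burst with an inside owner is a delivery, and remains one by (∗). A burst with an outside owner either vanishes or becomes a client burst.

All ancestors of a periodic event are periodic. Hence a periodic event at $[i]$ is a child of the periodic root of a phase 3 burst. By (C3), each such root has exactly one child of this kind, which becomes a root in the view. Deeper periodic events keep their parents. Headers and failures are unchanged, and events whose callee becomes the client are blanked. Thus $\mathsf{sub}_i(\tau)$ is a trace.

The conditions at an inside vertex $d$ mention only:

- headers and failures;
- the events on the edges of $d$, in order;
- the children and annotations of events with callee $d$;
- whether $d$ owns a burst.

By (∗), the view preserves all of these up to renaming. So these conditions hold in $\tau$ iff the corresponding ones hold in $\mathsf{sub}_i(\tau)$. The remaining conditions, at $[\,]$, are those of a $c$-trace. ∎

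## A.2 Lowering

**Proof of Theorem 1.** Statement 1 implies statement 2 by Lemmas 1 and 2. Statement 2 implies statement 3 because closed models are open.

Assume statement 3, and let $(\rho,\nu)$ be an open model of $\mathcal S$. By Lemma 1, it suffices to build a closed model $(\tau,\nu)$ of $U[\mathcal S]$ with $\mathsf{sub}_0(\tau)=\rho$.

Move all bursts of $\rho$ under 0 and keep the failures. Complete the former client bursts as follows.

- In phase 1, put the roots below a new request $\mathsf{go}$.
- In phase 2, put the roots below a new delivery of the poke message on edge $[1]$.
- In phase 3, the roots are a list $R$ of requests, a periodic event $P$, and a list $R'$ of requests. Add a periodic root at $[\,]$ whose children are $R$, $P$, and periodic events at $[1]$ and $[2]$. Give the last of these the child $\mathsf{tick}$, with children $R'$.

Every event with callee $U$ constructed so far is one at which $U$ pops. For each round and node $n$, let $q_n$ list the batches of request children of these events, in trace order.

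At the start of the round, for each live node $n$, insert a burst $\mathsf{load}(q_n)$. Also insert one burst $\mathsf{poke}$, with its send, for each phase 2 client burst of $\rho$ at $n$ in that round. Fill in the annotations of $U$ and $\mathcal T$ by (C2).

Each pop now finds exactly the batch that it has to issue, so (C3) holds. Each poke is delivered once, in its own round and at a live node, so (L2) holds at $[1]$ for every $\nu$. Every request at $[\,]$ is the only root of a phase 1 burst. Finally, $\mathsf{sub}_0(\tau)=\rho$ by construction. By Lemma 2, $(\tau,\nu)$ is the required closed model. ∎

## A.3 The Logic

A *structure* is a valuation together with a sequence $h_0,h_1,\dots$ of values for $\mathbf h$ such that $\mathbf k$ has value $j$ at $h_j$. These values need not be histories. Functions on histories are extended to total computable functions in any fixed way.

LEMMA 5. *An assertion is a theorem iff it holds at every position of every structure.*

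**Proof.** Each general axiom has this property, and each rule preserves it. For the converse, let $\mathcal B_0$ hold at every position of every structure.

*Step 1: eliminating time.* Write $\boxplus\mathcal B$ for $\hat\boxminus\mathcal B\wedge\mathcal B\wedge\hat\Box\mathcal B$, and $@_y\mathcal B$ for $\boxplus(\mathbf k=y\to\mathcal B)$.

Data gives $\exists x.\,\mathbf k=x$. Clock and trichotomy then prove that $\mathbf k=y$ holds at some position. Clock with $x=y$ proves that it holds at no second position. By Taut, Barcan and Rigid, we obtain the following.

(a) $\mathbf k=y\to(\mathcal B\leftrightarrow@_y\mathcal B)$ is a theorem.

(b) $@_y$ provably commutes with $\neg$, with $\wedge$, and with $\forall x$ for $x\ne y$. If $\mathcal B$ is a theorem, so is $@_y\mathcal B$.

(c) Let $\mathcal C$ be of the form $@_z\mathcal B$, or be non-temporal and free of $\mathbf h$. Then $\mathcal C$ provably has the same truth value at all positions, and $@_y\mathcal C\leftrightarrow\mathcal C$ is a theorem.

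Next we derive

$$\mathbf k=y\to\big(\hat\Box\mathcal B\leftrightarrow\forall z>y.\ @_z\mathcal B\big).$$

From left to right, Clock gives $\hat\Diamond(\mathbf k=z\wedge\mathcal B)$ for $z>y$. Then (a) and (c) give $@_z\mathcal B$.

From right to left, $\hat\Box(\mathbf k=z\to\mathcal B)$ holds for $z>y$ by assumption, and for $z\le y$ by Clock. Barcan and $\exists z.\,\mathbf k=z$ give $\hat\Box\mathcal B$.

Applying $@_y$ yields $@_y\hat\Box\mathcal B\leftrightarrow\forall z>y.\,@_z\mathcal B$. The past operator is symmetric.

Put $H(y,x)\triangleq@_y(\mathbf h=x)$. Apply $@_y$ to $\exists x.\,\mathbf h=x$ and to the equality axioms, and use (b), (c) and $@_y(\mathbf k=y)$. This proves that $H$ is the graph of a function whose value at $y$ has position $y$. It also proves, for every atom $a$,

$$@_ya\leftrightarrow\exists x.\ H(y,x)\wedge a[x/\mathbf h].$$

By induction, $@_y\mathcal B$ is provably equivalent to the standard translation $\mathcal B^*(y)$. This is a formula of first-order arithmetic with the extra symbols $H$ and $\beta$.

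*Step 2: proving the translation.* Regard $H$ as a relation symbol. Let the sentence $\varphi$ say that $H$ is the graph of such a function, and that $\mathcal B_0^*(y)$ fails for some values of its free variables. No interpretation of $H$ and $\beta$ over the natural numbers satisfies $\varphi$.

Write $\varphi$ as $\forall x_1\exists y_1\cdots\forall x_m\exists y_m.\,\psi$ with $\psi$ quantifier free. Let $\psi'$ result from replacing each $y_i$ by $f_i(x_1,\dots,x_i)$.

A *table of size $j$* gives values to $H,\beta,f_1,\dots,f_m$ on all arguments below $j$. It is *consistent* if no instance of $\psi'$ with $x_1,\dots,x_m<j$ can be evaluated from the table and comes out false. Put $u'\prec u$ if both tables are consistent and $u'$ extends $u$ by one size.

The relation $\prec$ is decidable. The union of an infinite descending chain would satisfy every instance of $\psi'$, and hence $\varphi$. So $\prec$ is well founded.

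Now reason in first-order logic with Data and WF, and assume $\varphi$. WF for $<$ gives induction and the least number principle for all formulas. Choosing least witnesses therefore defines, by formulas, functions $f_1,\dots,f_m$ that satisfy all instances of $\psi'$.

Let $\mathsf{Act}(u)$ say that $u$ is a table that agrees with $H$, $\beta$ and these functions. Such a table is consistent. By induction on the number of entries, there is one of every size. Hence

$$\mathsf{Act}(u)\to\exists u'\prec u.\ \mathsf{Act}(u').$$

WF for $\prec$ gives $\forall u.\,\neg\mathsf{Act}(u)$, which the table of size 0 contradicts. We have derived $\neg\varphi$.

Substitute $@_y(\mathbf h=x)$ for $H(y,x)$ in this derivation. All terms of the derivation are rigid, so its axioms become instances of our axioms. With Step 1 we obtain $@_y\mathcal B_0$. Then (a) and $\exists y.\,\mathbf k=y$ give $\mathcal B_0$. ∎

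**Proof of Theorem 2.** By Lemma 5, it suffices to show that the structures that satisfy $\mathsf{Ax}_c$ at position 0 are exactly the history sequences of $c$-models. Every $c$-model satisfies the axioms, by their definitions and Lemma 1.

Conversely, Hist makes the $h_j$ an increasing chain of histories, and $h_j$ has $j+1$ opening brackets. By Round, the limit of the chain has unbounded round numbers. It is therefore a stream $\tau$ whose histories are the $h_j$.

Shape holds for arbitrarily long initial parts of $\tau$. So $\tau$ is a trace that satisfies (C1) and the restriction on locations. Every round has a self event, so Lemma 1 applies to Init and PostPre. Together with Handle, they give (C2). Every event is closed in some later history, so Calls gives (C3). Corr fixes $\mathsf{Correct}$.

For a link, Hist, Round and Corr play the same roles, and $\mathsf{Full}(\mathsf{link})$ supplies the remaining conditions. ∎

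## A.4 Composition

**Proof of Lemma 3.** Move the bursts of $\rho$ under $i$, renaming its client to $[\,]$, and cut the edge $[i]$. Call an item of $\tau$ or $\rho$ *shared* if it is a failure or has an event on the cut edge. By hypothesis, the shared items of the two traces correspond in order. Corresponding items have equal headers and, up to annotations, equal bracket words on the cut edge.

*Unshared bursts.* An unshared burst lies on one side. Keep the outside ones of $\tau$ and delete its inside ones. The unshared bursts of $\rho$ are inside deliveries. Insert each in phase 2 of its round, preserving their order relative to one another and to the shared items.

*Shared bursts.* Let $b$ in $\tau$ correspond to $b'$ in $\rho$. The brackets on the cut edge divide both words into the same number of segments, which lie alternately inside and outside. The first cut bracket determines the side of the owner, so this side is the same for both.

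Form a word $W$ from the cut brackets, the outside segments of $b$, and the inside segments of $b'$. A cut event takes its annotation from the side of its callee. Then $W$ is a closed walk. Up to these annotations, its outside restriction is that of $b$, and its inside restriction is $b'$.

We check that $W$ is well bracketed. Suppose that a prefix is well bracketed and that the next bracket closes an event $y$. Let $x$ be the most recently opened event that is still open. The walk is at the callee of $x$, and this vertex is also the callee of $y$. Both events therefore belong to the restriction to the side of that vertex. This restriction is well bracketed, so $y=x$.

Thus $W$ is a burst. Replace $b$ by $W$ for every shared pair, and call the resulting stream $\tau'$.

By (∗), events with an outside callee have the children that they had in $\tau$, and events with an inside callee have those that they had in $\rho$. The roots of each burst come from the side of its owner. Hence the conditions of Definition 1 carry over, as do (C1)–(C3) at the outside vertex $[\,]$. So $\tau'$ is a $c$-trace.

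The inside restriction gives $\mathsf{sub}_i(\tau')=\rho$. The views $\mathsf{loc}$ and $\mathsf{sub}_j$ for $j\ne i$ read only the failures and the outside restriction, and they ignore the annotations of events with an inside callee. They are therefore unchanged. ∎

**Proof of Lemma 4.** If $\rho'$ exists, its first $t$ rounds witness the invariant in round $t$.

Conversely, assume $\rho,\nu\vDash\mathsf{Spec}(\mathcal S)$. Let $K_t$ be the set of lists $w$ such that $\mathsf{open}_{\mathcal S}(w,t)$ holds under $\nu$ and $\mathsf{top}(w)$ is the first $t$ rounds of $\mathsf{top}(\rho)$. Every round occurs in $\rho$, so each $K_t$ is nonempty. Removing the last round maps $K_{t+1}$ into $K_t$.

We claim that each $K_t$ is finite. First, a burst of $\mathcal S$ is determined by the preceding items, its header, its top view and, if it is a delivery, the location and user event of its root. To see this, read its word from left to right. At the client, the next bracket or the end of the word is given by the top view. At a component or link, it is given by (C2), (C3) or (L1). Annotations are given by (C2) or are blank.

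Now fix an element of $K_t$ and consider its extensions in $K_{t+1}$. Failures and client bursts all appear in the top view. So phase 1 is determined, and with it the window of round $t$. By (L2), the roots of deliveries come from a finite set, and their number is bounded. The top view of each delivery is empty or is one of finitely many given items. Hence there are finitely many choices for phase 2, and each determines phase 3. The claim follows by induction.

By König's lemma, there is an infinite chain through the sets $K_t$. Its union $\rho'$ belongs to $\mathsf{Open}_\nu(\mathcal S)$, because each instance of the defining conditions concerns finitely many rounds. It satisfies $\mathsf{top}(\rho')=\mathsf{top}(\rho)$. ∎

**Proof of Theorem 3.** *Soundness in statement 1.* An open model of $\mathcal S$ is a $c$-model. By Theorem 1, it satisfies each $\mathsf{lower}(i,\mathcal I_i)$. By Theorem 2, it satisfies $\mathcal A$.

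*Completeness in statement 1.* Assume $\vDash^\circ_{\mathcal S}\mathcal A$, and take $\mathcal I_i=\mathsf{Full}(\mathcal S_i)$, which is openly valid. By Lemmas 1 and 2, a $c$-model of all the lowered assertions is an open model of $\mathcal S$. It therefore satisfies $\mathcal A$, and Theorem 2 gives the derivation.

*Local goals.* Assume in addition that $\mathcal A$ is local. Let $(\tau,\nu)$ be a $c$-model of all the assertions $\mathsf{lower}(i,\mathsf{Spec}(\mathcal S_i))$. By Lemmas 1, 2 and 4, there are $\rho_i\in\mathsf{Open}_\nu(\mathcal S_i)$ with $\mathsf{top}(\rho_i)=\mathsf{top}(\mathsf{sub}_i(\tau))$.

Apply Lemma 3 to each $i$ in turn. This yields a $c$-trace $\tau'$ with $\mathsf{loc}(\tau')=\mathsf{loc}(\tau)$ and $\mathsf{sub}_i(\tau')=\rho_i$ for all $i$. The failures are unchanged, so $(\tau',\nu)$ is an open model of $\mathcal S$ by Lemma 2. It satisfies $\mathcal A$, and by locality so does $(\tau,\nu)$. Theorem 2 gives

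$$\overline{\mathsf{lower}(i,\mathsf{Spec}(\mathcal S_i))}\vdash_c\mathcal A.$$

*Closed validity.* By definition, $\vDash_{\mathcal S}\mathcal A$ iff $\vDash^\circ_{\mathcal S}\mathsf{Client}\to\mathcal A$. This implication is local whenever $\mathcal A$ is. Applying the preceding arguments to it proves statement 2 and the rest of statement 3. ∎

**Proof of Corollary 1.** We prove the first equivalence by induction on $\mathcal S$. For a link, it is Theorem 2. Otherwise, soundness follows from the induction hypothesis and Theorem 3(1).

For completeness, each $\mathsf{Spec}(\mathcal S_i)$ is an openly valid interface assertion. The induction hypothesis gives $\mathcal S_i\Vdash\mathsf{Spec}(\mathcal S_i)$, and Theorem 3(3) gives the last step. The second equivalence is the first one applied to $\mathsf{Client}\to\mathcal A$. ∎

## A.5 Necessity

There is a single node throughout, so no failure occurs.

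**Proof of Theorem 4(1).** We define two stacks with one request $e$ and two indications $a$ and $b$.

- The stack $\mathcal S$ issues $[a,b]$ at its first periodic event and otherwise does nothing.
- The stack $\mathcal S'$ is a component over $\mathcal T$ that issues $a$ at its first periodic event. At the first request or tick after that, it issues $b$. Otherwise it does nothing.

Let $\rho'$ be an open trace of $\mathcal S'$. The top-level events that follow its first periodic event within the same burst are $a\,b\,e^j$ or $a\,e\,b\,e^j$ for some $j$. Both sequences are possible for $\mathcal S$, whose client may answer $a$ and $b$ with requests. Elsewhere, neither stack issues a top-level indication. So there is an open trace $\rho$ of $\mathcal S$, for the same $\nu$, such that $\mathsf{top}(\rho)$ and $\mathsf{top}(\rho')$ have the same values of the TLC variables.

Both top views are themselves traces. A flat interface assertion therefore has the same truth value on $\rho$, $\mathsf{top}(\rho)$, $\mathsf{top}(\rho')$ and $\rho'$. If it is openly valid for $\mathcal S$, then it is openly valid for $\mathcal S'$.

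Let the parent $c$ answer $a$ with the request $e$ and the indication $u$. Let it answer $b$ with the indication $v$, and otherwise do nothing. Over $\mathcal S$, the order of these events is $a,e,u,b,v$. Over $\mathcal S'$, it is $a,e,b,v,u$. The interface assertion $(\top\uparrow v)\Rightarrow\Diamond^-(\top\uparrow u)$ is valid for $\mathsf{stack}(c,\mathcal S)$ and fails for $\mathsf{stack}(c,\mathcal S')$. ∎

**Proof of Theorem 4(2) and (3).** A *tree* is a nonempty, decidable, prefix-closed set of pairs $(u,w)$, where $u$ is a bit string and $w$ is a list of numbers of the same length. Let $p[T]\subseteq2^\omega$ be the set of first coordinates of the infinite branches of $T$. We use three standard facts [Rogers 1967, Chapters 15–16].

- A subset of $2^\omega$ is $\Sigma^1_1$ iff it is $p[T]$ for some tree $T$. Every arithmetical set is $\Sigma^1_1$.
- There is a non-arithmetical $X\subseteq2^\omega$ such that both $X$ and its complement are $\Sigma^1_1$.
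- Well-foundedness of primitive recursive trees of number sequences is $\Pi^1_1$-complete.

Call $T$ *padded* if every bit string occurs in it. Any tree can be padded without changing $p[T]$. Double the first entry of each $w$, and then add all pairs with $w=(2m+1,0,\dots,0)$ and $|w|\le m$.

*A generator.* For padded $T$, let $G_T$ be the following component over a link. Its request type is empty, and its indications are bits. It stores an element $(u,w)$ of $T$, initially the root. It sends one message to itself at each periodic event.

In each round $t\ge1$, it counts the number $z$ of deliveries. Suppose that it has not stopped, that $z=2+2m+a$ for a bit $a$, and that $(ua,wm)\in T$. Then its periodic handler moves to $(ua,wm)$ and issues $a$. In every other case, it stops issuing indications forever.

For a finite or infinite bit string $u$, let $\rho_u$ be the following trace with blank annotations. Round $t$ consists of one periodic event at $[\,]$. This event has the indication $u_t$ as its only child if $1\le t\le|u|$, and has no child otherwise.

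For every $r_{GST}$, any sequence of counts $z\ge1$ satisfies (L2) for a suitable $\beta$. So, for every $r_{GST}$ and as $\beta$ varies, the top views of the open traces of $G_T$ are exactly the $\rho_u$ with $u$ finite or $u\in p[T]$.

Let $\mathcal I$ be an interface assertion without $\beta$. Say that it *accepts* $u$ if $\rho_u$ satisfies it for all values of the rigid variables with $\mathsf{Correct}=N$. We have shown:

> (†) $\vDash^\circ_{G_T}\mathcal I$ iff $\mathcal I$ accepts all finite strings and all elements of $p[T]$.

*A checker.* For a tree $T'$, let the parent $V_{T'}$ store the string $u$ of bits received and a list $w$, both initially empty. Its requests are numbers. On request $m$, it tests whether $|w|<|u|$ and whether the first $|w|+1$ bits of $u$, paired with $wm$, belong to $T'$. If so, it appends $m$ to $w$ and issues $\mathsf{ok}$. For $\mathcal A=\Diamond\Box\neg(\top\uparrow\mathsf{ok})$, we claim:

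> (‡) $\vDash_{\mathsf{stack}(V_{T'},G_T)}\mathcal A$ iff $p[T]\cap p[T']=\emptyset$.

If $\mathsf{ok}$ occurs infinitely often, then the bits form an element of both sets. Conversely, given an element of both, the network can make $G_T$ emit it. From round 2 on, the client can then supply one entry of its witness for $T'$ in each round.

*No specification without $\beta$.* Take $X$ as in the second fact. Choose a padded $T$ with $p[T]=X$, and a tree $T'$ with $p[T']=2^\omega\setminus X$. By (‡), $\mathcal A$ is valid for $\mathsf{stack}(V_{T'},G_T)$.

Let $\mathcal I$ be any interface assertion without $\beta$ that is openly valid for $G_T$. Let $Y$ be the set of infinite strings that it accepts. The histories of $\rho_x$ are uniformly computable from $x$, and temporal operators quantify over numbers. Hence $Y$ is arithmetical.

By (†), $X\subseteq Y$. Since $X$ is not arithmetical, the inclusion is strict, so $Y$ meets $p[T']$. Choose a padded tree $T_Y$ with $p[T_Y]=Y$. By (†), $\mathcal I$ is openly valid for $G_{T_Y}$. By (‡), $\mathcal A$ is not valid for $\mathsf{stack}(V_{T'},G_{T_Y})$. Thus no such $\mathcal I$ meets Definition 4, which proves part 2.

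*Hardness.* Let $T$ contain all pairs. Given a primitive recursive tree $W$ of number sequences, let $T'$ contain the pairs $(u,w)$ with $w\in W$. By (‡), $\mathcal A$ is valid for $\mathsf{stack}(V_{T'},G_T)$ iff $W$ is well founded. This stack is computable from an index of $W$, which proves part 3. ∎
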